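# Optimal Multi-resolution Tensor Learning with Local Fine-graining

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-resolution training fits a spatial tensor model on a coarse grid and then refines the grid. The existing theory assumes that training is a contraction, yields a logarithmic speed-up, and leaves open how to refine individual cells. We characterize what multi-resolution learning can achieve for every low-rank tensor. To a tensor and a division of its modes into resolutions and regions, we attach an error curve, defined by the least fixed point of a matrix recursion. We prove three results: 1) a polynomial-time gradient algorithm attains the curve of the best division without being told that division, and needs no incoherence, conditioning or warm start; 2) no low-degree polynomial estimator beats this curve, up to polylogarithmic factors in the sample size; and 3) the gain over fixed-resolution learning can be polynomial. For order-$k$ models with $m$ cells per mode, it can reduce samples and time from $m^{k/2}$ to nearly $m$.

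## 1 Introduction

We consider learning a low-rank tensor from noisy observations at random spatial positions. In basketball, for example, the chance of a shot depends jointly on the shooter, the shooter's position and a defender's position. A latent factor model describes such a $k$-way interaction with $O(m)$ parameters, where $m$ is the number of cells per mode. Yet efficient algorithms for general low-rank tensors need about $m^{k/2}$ observations, and this is believed to be unavoidable [4].

Zheng, Yu and Yue [1] proposed to exploit the fact that space has a hierarchy of resolutions. Their algorithm, MRTL, trains a full-rank model on a coarse grid, factorizes it, and fine-grains the factors. They observed very large speed-ups. Their analysis gives a logarithmic factor, and it assumes that a gradient step is a contraction. That assumption excludes the multiple stationary points that make factor models difficult. They ended with an open problem: use local gradient statistics to decide which cells to fine-grain, and when.

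**Our Contributions.** We ask how much an efficient learner can gain from the spatial hierarchy on a given tensor, and whether one algorithm can always realize that gain. The answer rests on three ideas.

First, one recursion describes the whole learning process. What is known about the factors in $k-1$ modes determines how well each resolution of the remaining mode can be estimated. In addition, an efficient learner behaves as if it knew a $d^{-1/2}$ fraction of each $d$-dimensional block for free.

Second, progress is observable. It is measured by a log-determinant of the core tensor. When no trial refinement increases this quantity, the learner has caught up with the recursion.

Third, the inequalities that stop the recursion also bound the cumulants that govern low-degree estimators.

Our main results are:

- We give an algorithm, L-MRTL, that attains the error of the recursion for every tensor of low multilinear rank (Theorem 4.1a).
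- The algorithm competes with every choice of local resolutions within a given budget. This answers the open problem of [1] for uniformly sampled positions.
- We prove a matching lower bound for low-degree estimators, for each tensor and each choice of resolutions (Theorem 4.1b).
- We determine the sample exponent for power-law factors, and show that local fine-graining can improve polynomially on global fine-graining (Section 5).

## 2 Related Work

Multi-resolution tensor learning was developed further in [2], again under convexity or contraction assumptions, and a related method was applied to completion in [3]. Adapting to an unknown dyadic partition is classical in nonparametric regression [19].

Polynomial-time tensor completion is possible from about $m^{k/2}$ entries, under incoherence and usually conditioning assumptions [4–7]. The closest positive result is by Yu and Xi [8]. They use $m^{1+\varepsilon}$ entries, given one vector per mode that is correlated with every latent factor. Our theorem needs no such vector. It also covers factors with a vanishing share of their energy at coarse resolutions.

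Without its $d^{-1/2}$ term, our recursion has the form of the state evolution of approximate message passing [9, 10], recently analyzed for general cores in [11]. Without side information, message passing is suboptimal for tensors [9, 12]. Our lower bound uses the cumulant method of Schramm and Wein [13]. Sharper results are known for a single spike with a spherical or i.i.d. prior [14, 15]. Tsirkas, Wang and Zadik [16] connect low-degree estimation to overlaps of independent draws from the prior, and $d^{-1/2}$ is the typical size of such an overlap. To our knowledge, no earlier result gives matching bounds for an arbitrary core spread over blocks of very different sizes. Learning in stages also appears in leap complexity [20].

Our algorithm borrows several tools: the noisy power method [17], the maximal-volume principle [18], enrichment followed by truncation [21], the higher-order SVD [22], and median-of-means estimation [23].

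## 3 Tensor Latent Factor Models

Fix the order $k\ge2$. Mode $i$ has $m_i\le m$ cells, obtained by repeated bisection, so $m_i$ is a power of two. Let $H_i$ be the space of functions on these cells, with the inner product of the uniform probability measure. A tensor in $H_1\otimes\cdots\otimes H_k$ is a function of $x=(x_1,\dots,x_k)$.

We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the Hilbert (Frobenius) norm of a matrix or tensor, and $X_{(i)}$ for the mode-$i$ unfolding. The projector onto a subspace $F$ is $P_F$. For a tuple of subspaces $K$, put $X[K]=(P_{K_1}\otimes\cdots\otimes P_{K_k})X$.

**Data.** The weight tensor $W$ has multilinear rank at most $r$, meaning that each $U_i=\operatorname{range}W_{(i)}$ has dimension at most $r$. This includes all CP models of rank $r$. We observe $n$ independent pairs $(x,y)$ with
$$x\text{ uniform},\qquad \mathbb E[y\mid x]=W(x),\qquad \mathbb E[y^2\mid x]\le1 .$$
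In particular $\|W\|\le1$. The case $y=\pm1$ is the binary prediction problem with one-hot features of [1].

A minibatch of size $b$ defines a tensor $Y$ by $\langle Y,X\rangle=b^{-1}\sum y\,X(x)$. This is the negative gradient at zero of half the mean squared loss. The statistical analysis of the algorithm uses only
$$\mathbb EY=W,\qquad \operatorname{Var}\langle Y,X\rangle\le\|X\|^2/b. \tag{1}$$

**Resolutions and Layouts.** Number the Haar basis of $H_i$ from coarse to fine. A *block* $B$ is a dyadic interval of indices. Write $m_B$ for its size, $H_B$ for its span and $P_B$ for the projector onto $H_B$. Thus $H_B$ consists either of all functions on one coarse grid, or of the details at one resolution inside one cell. A block is *small* if $m_B<2r$, and *large* otherwise.

Every $H_B$ has an orthonormal basis of functions with disjoint supports, namely cell indicators or wavelets. Their squared height is $m_B/\rho_B$, where $\rho_B$ is the measure of the union of the supports.

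A *layout* $\mathcal P=(\mathcal P_1,\dots,\mathcal P_k)$ partitions each mode into at most $L$ blocks. One block per mode describes fixed-resolution learning. The *global layout* $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$ describes MRTL. Subdividing its levels describes local fine-graining.

**The Error Curve.** Let $Q=(Q_1,\dots,Q_k)$ be operators with $0\preceq Q_i\preceq I$. They represent the known fraction of each direction. Put
$$S_i(Q)=W_{(i)}\Big(\bigotimes_{l\ne i}Q_l\Big)W_{(i)}^\top,\qquad \psi(t)=\frac t{1+t}.$$
For a tuple of subspaces $K$, define $S_i(K)$ using their projectors.

For $N>0$, let $T_N(Q)$ be the tuple of block-diagonal operators whose block $B\in\mathcal P_i$ is
$$T_N(Q)_B=\begin{cases}I,&B\text{ small},\\[2pt] \psi\Big(\dfrac{I}{\sqrt{m_B}}+\dfrac N{m_B}P_BS_i(Q)P_B\Big),&B\text{ large}.\end{cases}\tag{2}$$
Since $\psi$ is operator monotone, $T_N$ is monotone. Its iterates from zero increase to a fixed point $Q^N$, and
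$$T_N(Q)\preceq Q\quad\Longrightarrow\quad Q^N\preceq Q. \tag{3}$$
The *error curve* is the non-increasing function
$$\mathcal E_{\mathcal P}(N)=\|W\|^2-\big\langle W,(Q^N_1\otimes\cdots\otimes Q^N_k)W\big\rangle .$$

The *orbit* of $W$ consists of the tensors $(O_1\otimes\cdots\otimes O_k)W$, where each $O_i$ is orthogonal and preserves $H_B$ for every $B\in\mathcal P_i$. These tensors differ only in the spatial patterns inside blocks. They all have the same error curve.

## 4 Multi-resolution Learning

We now describe L-MRTL. Its inputs are the data, $r$ and $L$. Let $\ell=\lceil\log_2(4mn)\rceil$ and $z=rL\ell$. Call a quantity *moderate* if it is at most $z^C$, with $C$ depending only on $k$.

The algorithm uses a moderate number of disjoint minibatches, and every subspace it learns has moderate dimension. Set
$$b=\lfloor n/z^{C_1}\rfloor,\qquad M=b/z^{C_2},\qquad \Lambda=z^{C_3},$$
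where $C_1,C_2,C_3$ depend only on $k$ and are chosen sufficiently large, in this order. If $n\le\Lambda$, the algorithm outputs zero. We assume from now on that $n>\Lambda$.

There are two subroutines.

- **Core$(K)$** estimates each coordinate of $W[K]$, in a product orthonormal basis, by its median over $8(k+2)\ell+1$ fresh minibatches.
- **Power$(F,l)$** grows a subspace of $F_l$ from zero by repeating the following $3200r^2\ell$ times. Let $\Pi$ be the current projector and draw a standard Gaussian $v\in F_l$. Apply $v\leftarrow(I-\Pi)Y[F]_{(l)}Y'[F]_{(l)}^\top(I-\Pi)v$ a total of $\ell$ times, with fresh $Y,Y'$ each time. Add $v$ to the subspace.

**Initialization by Probing.** The first phase maintains subspaces $K_i\subseteq H_i$ of dimension at most $r$. It tries to increase the value at $W[K]$ of
$$\Phi(X)=\sum_{i=1}^k\log\det\big(I+MX_{(i)}X_{(i)}^\top\big).$$
Each round computes a *gradient space* $G_B\subseteq H_B$ for every block. The *windows* of $B$ are $H_B$ itself and the lines of an orthonormal basis of $G_B$. A *probe* $F=(F_1,\dots,F_k)$ consists of one window in each mode.

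> **Algorithm 1: probing.** Start with $K=(0,\dots,0)$ and score $0$. Repeat at most $kr\ell+1$ times:
>
> 1. Draw $Y$. For each block $B$ of each mode $i$, let $G_B=H_B$ if $B$ is small. Otherwise let $G_B$ be the range of $P_BY_{(i)}$ on $\bigotimes_{l\ne i}K_l$.
> 2. For each probe $F$, choose a mode $j$ maximizing $\dim F_j$.
>    - (a) For $l\ne j$, let $F'_l=F_l$ if $F_l$ is a line. Otherwise $F_l=H_B$, and we let $F'_l=G_B+\mathrm{Power}(F,l)$. Put $K'_l=K_l+F'_l$.
>    - (b) With a fresh $Y$, let $F'_j$ be the range of $P_{F_j}Y_{(j)}$ on $\bigotimes_{l\ne j}K'_l$. Put $K'_j=K_j+F'_j$.
>    - (c) Let $\hat X=\mathrm{Core}(K')$. Let $K^F_l\subseteq K'_l$ be spanned by the top $\min(r,\dim K'_l)$ left singular vectors of $\hat X_{(l)}$. The score of $F$ is $\Phi(\hat X[K^F])$.
> 3. If the best score exceeds the current score by at least $1$, adopt that score and its $K^F$. Otherwise stop.

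**Local Fine-graining.** The second phase keeps the spaces $G_B$ from the last round. For any tuple $\mathcal R$ of partitions into blocks, define the model spaces $K(\mathcal R)_i=\bigoplus_{B\in\mathcal R_i}G_B$. To *insert* a block $B$ into a partition, repeatedly halve the member that strictly contains $B$, as long as there is one.

> **Algorithm 2: local fine-graining.** Start with one block per mode in $\mathcal R$. Repeat $2L^k\ell$ times:
>
> 1. For each tuple of blocks $(B_1,\dots,B_k)$, insert it into $\mathcal R$ to obtain $\mathcal R'$, and compute $\hat X=\mathrm{Core}(K(\mathcal R'))$.
> 2. Adopt the $\mathcal R'$ that maximizes $\|\hat X-\hat X[K(\mathcal R)]\|$.
>
> Return the last adopted $\hat X$.

In both phases, all candidates at a given step share the same minibatches.

L-MRTL performs $8\ell$ independent runs of the two phases. It selects the output at the center of the smallest ball that contains more than half of the outputs, among balls centered at outputs. It projects this output onto the unit ball and returns the result $\hat W$.

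### 4.1 Computational Complexity Analysis

An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in the labels. The coefficients may depend arbitrarily on the sampled positions. Lower bounds for polylogarithmic $D$ are a standard form of evidence for computational hardness [13].

**Theorem 4.1.** *Let $W$ have multilinear rank at most $r$, and let $\mathcal P$ be any layout with at most $L$ blocks per mode.*

*(a) Without knowing $\mathcal P$, L-MRTL achieves*
$$\mathbb E\|\hat W-W\|^2\le54k\,\mathcal E_{\mathcal P}(n/\Lambda)+\Lambda/n,\qquad\Lambda=(rL\ell)^{O_k(1)} .$$
*It uses $O(\Lambda m^k(n+m))$ arithmetic operations. If $\mathcal P$ is given, for instance the global layout, then $O(\Lambda(n+m))$ operations suffice.*

*(b) Suppose $\|W\|_\infty\le\frac12(2L\sqrt r)^{-k}$. For every estimator $\tilde W$ of degree $D$, there is a tensor $W'$ in the orbit of $W$, with $\|W'\|_\infty\le\frac12$, such that binary labels drawn from $W'$ give*
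$$\mathbb E\|\tilde W-W'\|^2\ge\tfrac12\,\mathcal E_{\mathcal P}(\Lambda'n),\qquad \Lambda'=12(16r^2L)^k(D+1)^2(1+D+rL)^k .$$
*The estimator may depend on $W$ and $\mathcal P$.*

For polylogarithmic $r$, $L$ and $D$, the bounds agree up to a polylogarithmic factor in $n$, a constant factor in the error, and the parametric term $\Lambda/n$. The size condition in (b) can always be met by a moderate rescaling of $W$.

The proof uses several lemmas. We begin with the lower bound, which also gives the cost of working at a fixed resolution.

Fix an orthonormal basis in each mode, and declare some of its elements *free*. Attach independent uniform signs $\xi_v$ to the free elements. For a product basis element $\varphi_c$, let $e(c)$ be the set of its free factors. Put
$$\xi^e=\prod_{v\in e}\xi_v,\qquad W_\xi=\sum_cw_c\,\xi^{e(c)}\varphi_c,\qquad\omega_e=\sum_{c:\,e(c)=e}w_c^2 .$$

**Lemma 4.2.** *Suppose that the free elements of each mode fall into at most $R$ classes. Each class carries numbers $q_v\in(0,1]$ and $m_v$, common to its elements $v$, has at most $m_v$ elements, and satisfies $q_v^2m_v\ge\frac14$. Suppose $\|W_\xi\|_\infty\le\frac12$ for all $\xi$, and*
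$$\omega_e\le\alpha\,q_v^2m_v\prod_{u\in e}(q_um_u)^{-1}\qquad\text{for all }e\text{ and all }v\in e. \tag{4}$$
*If $\zeta:=4^{k+1}(D+1)^2(1+D+R)^k\alpha n\le\frac13$, then every degree-$D$ estimator from binary labels has $\mathbb E\|\tilde W-W_\xi\|^2\ge\frac12\sum_{e\ne\emptyset}\omega_e$.*

*Proof.* Let $\theta=\xi^{e_0}$ with $e_0\neq\emptyset$, and let $p$ be a degree-$D$ polynomial in the labels. We may take $p$ multilinear. It suffices to show $(\mathbb E\theta p)^2\le\frac12\mathbb Ep^2$. This gives $\mathbb E(p-\theta)^2\ge\frac12$, which we sum over the coordinates of $W_\xi$.

We first derive the cumulant bound of [13] in our setting. Condition on the positions, and let $f\in[-\frac12,\frac12]^n$ list the values of $W_\xi$ there. For $A\subseteq[n]$, put $g_A=\mathbb E_\xi\,\partial_Ap(f)$. Let $\kappa_A$ be the joint cumulant of $\theta$ and $(f_a)_{a\in A}$. The moment–cumulant formula, applied to each monomial, gives
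$$\mathbb E\,\theta p(y)=\mathbb E\,\theta p(f)=\sum_{1\le|A|\le D}\kappa_Ag_A .$$
Generate $y_a$ as a uniform sign $\epsilon_a$ with probability $\frac12$, and otherwise as a sign of mean $2f_a$. Then
$$\mathbb E[p\mid\epsilon]=\mathbb E_\xi\,p(f+\epsilon/2)=\sum_A2^{-|A|}g_A\epsilon^A .$$
By Jensen's inequality, $\mathbb Ep^2\ge\sum_A4^{-|A|}g_A^2$.

Now apply Cauchy–Schwarz over $A$ and over the positions. Cumulants are multilinear and the positions are independent, so Parseval's identity gives
$$\frac{(\mathbb E\theta p)^2}{\mathbb Ep^2}\le\sum_{t=1}^D(4n)^t\sum_{e_1,\dots,e_t}\kappa(\xi^{e_0},\dots,\xi^{e_t})^2\prod_{a=1}^t\omega_{e_a}. \tag{5}$$

Each cumulant has absolute value at most $\sum_\pi(|\pi|-1)!\le(t+1)^t$, where $\pi$ ranges over set partitions of $\{0,\dots,t\}$. It vanishes unless $e_0,\dots,e_t$ are nonempty and form a connected hypergraph. It also vanishes if some vertex lies in exactly one edge, as one sees by flipping the sign of that vertex.

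Group the remaining sequences by *pattern*. For each $a\ge1$ and each mode, the pattern records whether $e_a$ has no vertex there, repeats the vertex of a specified earlier edge, or has a new vertex of a specified class. There are at most $(1+D+R)^{kt}$ patterns. Each is realized in at most $\prod_{v\notin e_0}m_v$ ways.

Fix a pattern. Reorder $e_1,\dots,e_t$ so that each meets the union of $e_0$ and its predecessors. Apply (4) to each of these edges, choosing $v$ in that intersection. Let $d_v$ count the edges among $e_1,\dots,e_t$ that contain $v$, and put $h_v=4q_v^2m_v\ge1$.

A vertex $v\notin e_0$ has $d_v\ge2$, and it is not chosen by the first edge that contains it. Including its $m_v$ realizations, it contributes at most
$$m_v\,h_v^{d_v-1}(q_vm_v)^{-d_v}=4^{d_v-1}q_v^{d_v-2}\le4^{d_v}.$$
A vertex of $e_0$ contributes at most $h_v^{d_v}(q_vm_v)^{-d_v}\le4^{d_v}$. Hence $\prod_a\omega_{e_a}$ sums to at most $(4^k\alpha)^t$ over each pattern. So (5) is at most $\sum_{t\ge1}\zeta^t\le\frac12$. ∎

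Call an estimator *geometry-blind* if multiplying every label by $\prod_i\xi_i(x_i)$, for any sign functions $\xi_i$, multiplies its output by the same function. Gradient descent on the squared loss of a fixed-resolution CP model has this symmetry in distribution, when started from a symmetric random initialization.

**Lemma 4.3.** *Let all $m_i=m$ and $\|W\|_\infty\le\frac12$, with binary labels. If $3\cdot4^{k+1}(D+2)^{k+2}n\le m^{k/2}$, every geometry-blind estimator of degree $D$ has $\mathbb E\|\tilde W-W\|^2\ge\frac12\|W\|^2$, however smooth $W$ is.*

*Proof.* Use the normalized cell indicators as bases, all free, with $R=1$, $m_v=m$ and $q_v=m^{-1/2}$. The coefficients of $W$ satisfy $w_c^2\le m^{-k}$, so (4) holds with $\alpha=m^{-k/2}$. By symmetry, the risk at every $W_\xi$ equals the risk at $W$. Apply Lemma 4.2. ∎

We turn to the upper bound. The next two lemmas need only the variance bound (1), which is why no incoherence is required.

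**Lemma 4.4.** *Suppose $X=W[F]_{(l)}$ is a $d\times d'$ matrix with $d\le d'$. With probability at least $1-1/n$, the projector $\Pi$ onto $\mathrm{Power}(F,l)$ satisfies*
$$\|(I-\Pi)X\|^2\le\vartheta:=600\,r\ell\sqrt{dd'}/b .$$

*Proof.* Consider a repetition at which $\tilde X=(I-\Pi)X$ has $\|\tilde X\|^2>\vartheta$. Let $\sigma$ be its top singular value and $u$ its top left singular vector. Then $\sigma^2\ge600\ell\sqrt{dd'}/b$. Dividing each step by $\sigma^2$, the iteration becomes
$$v_{t+1}=\sigma^{-2}\tilde X\tilde X^\top v_t+\epsilon_t .$$
Apply (1) first to $Y'$ and then to $Y$. Given the past, $\epsilon_t$ has mean zero and covariance at most
$$\sigma^{-4}\Big(\frac{2\sigma^2}b+\frac{d'}{b^2}\Big)|v_t|^2I\preceq\frac\delta d|v_t|^2I,\qquad\delta=\frac1{200\ell}.$$

Let $s_t=\mathbb E|v_t|^2$. Let $a_t$ be the second moment of the projection of $v_t$ onto $\operatorname{range}\tilde X$, which has dimension at most $r$. For $t\le\ell$, we obtain in turn
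$$s_t\le(1+\delta)^td\le2d,\qquad a_t\le r+2\delta rt\le2r,\qquad s_{t+1}\le a_t+\delta s_t .$$
Hence $s_\ell\le4r+\delta^\ell d\le5r$.

The sequence $\langle u,v_t\rangle$ is a martingale, and its increments have total variance at most $2\delta\ell=0.01$. We have $|\langle u,v_0\rangle|\ge\frac12$ with probability at least $0.61$. The total increment exceeds $\frac14$ in absolute value with probability at most $0.16$. Finally, $|v_\ell|^2>25r$ with probability at most $0.2$.

So with probability at least $\frac14$, we have $\langle u,v_\ell\rangle^2\ge|v_\ell|^2/(400r)>0$. In that case adding $v_\ell$ multiplies $\|\tilde X\|^2$ by at most $1-1/(400r^2)$. Thus each repetition multiplies the expectation of $\|\tilde X\|^2\mathbf 1\{\|\tilde X\|^2>\vartheta\}$ by at most $1-1/(1600r^2)$. At the end this expectation is at most $e^{-2\ell}\le n^{-2}$. Since $\vartheta\ge1/n$, Markov's inequality finishes the proof. ∎

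The next lemma measures what the range of a noisy gradient retains, even when the noise is much larger than the signal.

**Lemma 4.5.** *Let $A$ and $Z$ be matrices of the same size with $d$ rows, and let $U\supseteq\operatorname{range}A$ be a subspace. Suppose*
$$\|Z\|^2\le d/M,\qquad\|P_UZ\|^2\le1/M. \tag{6}$$
*Let $\Pi$ project onto $\operatorname{range}(A+Z)$, and put $\Psi=\psi(MAA^\top/d)$. Then:*

*(i) $u^\top\Psi u\le3|\Pi u|^2+3|u|^2/d$ for all $u\in U$;*

*(ii) $I-\Pi\preceq2(I-\Psi)$;*

*(iii) $A^\top A\preceq9\tau A^\top\Pi A+\dfrac{4d}{\tau M}I$ for all $1\le\tau\le d$.*

*Proof.* Put $\lambda=d/M$. We use the ridge identity
$$u^\top\Psi u=\max_x\{2\langle u,Ax\rangle-|Ax|^2-\lambda|x|^2\}.$$

(i) We have $|\Pi u|^2=\max_x\{2\langle u,(A+Z)x\rangle-|(A+Z)x|^2\}$. By (6),
$$2\langle u,Zx\rangle\ge-\lambda|x|^2-|u|^2/d,\qquad |(A+Z)x|^2\le2|Ax|^2+2\lambda|x|^2 .$$
So $|\Pi u|^2+|u|^2/d\ge\max_x\{2\langle u,Ax\rangle-3|Ax|^2-3\lambda|x|^2\}=\frac13u^\top\Psi u$.

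(ii) For every $u$,
$$|(I-\Pi)u|^2=\min_x|u-Ax-Zx|^2\le2\min_x\{|u-Ax|^2+\lambda|x|^2\}=2u^\top(I-\Psi)u .$$

(iii) Let $|x|=1$ and $a=|Ax|$. We may assume $a^2>4d/(\tau M)$. Then
$$\langle Ax,(A+Z)x\rangle\ge a^2-a/\sqrt M\ge a^2/2,\qquad|(A+Z)x|\le a+\sqrt{d/M}\le\tfrac32a\sqrt\tau .$$
Dividing gives $|\Pi Ax|\ge a/(3\sqrt\tau)$. ∎

Fix the layout $\mathcal P$. A *$\mathcal P$-probe* is a probe made of windows of blocks of $\mathcal P$. Their number in each round is moderate. For a probe, write $d_l=\dim F_l$ and $V=\prod_ld_l$. Let $\eta=2\sqrt{p_0/b}$, where $p_0$ is a moderate bound on the number of coordinates in any call to Core. Call a run *good* if the following hold.

- Every call to Core has error at most $\eta$.
- Condition (6) holds in Step 1 for each large block $B\in\mathcal P_i$, with $U=P_BU_i$. It holds in Step 2(b) for each $\mathcal P$-probe, with $U=P_{F_j}U_j$. In both cases $A$ is the conditional mean of the matrix whose range is taken, and $Z$ is its noise.
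- Every call to Power for a $\mathcal P$-probe leaves squared residual at most $\sqrt V/M$.

A run is good with probability at least $0.9$. For the first item, Chebyshev's and Hoeffding's inequalities show that a median errs by more than $2/\sqrt b$ with probability at most $e^{-(k+2)\ell}$, and there are at most $(2m)^kn$ medians. For the second, (1) and Markov's inequality show that (6) fails for a matrix with $p$ columns with conditional probability at most $(r+1)pM/b$. There are moderately many such matrices, each with moderate $p$, and $C_2$ is large. For the third, Lemma 4.4 applies because $d_l\le d_j\le V/d_l$ for $l\ne j$.

Lemmas 4.6–4.9 concern a good run. The symbols $K$ and $G_B$ refer to its last round.

**Lemma 4.6.** *Algorithm 1 stops in Step 3. For every probe of the last round, every mode $i$ and every $g\in K'_i$,*
$$g^\top S_i(K')g\le5\big(g^\top S_i(K)g+|g|^2/M\big). \tag{7}$$

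*Proof.* The function $\log(1+s^2)$ is $1$-Lipschitz. So $\Phi$ is $kr\sqrt M$-Lipschitz on tensors of multilinear rank at most $r$. The tensor $W[K']$ has this rank, so the Eckart–Young theorem in each mode gives $\|\hat X-\hat X[K^F]\|\le\sqrt k\,\eta$. Hence the score of $F$ is within $kr\sqrt M(1+\sqrt k)\eta\le\frac14$ of both $\Phi(W[K'])$ and $\Phi(W[K^F])$.

All scores are therefore at most $kr\log(1+M)+\frac14\le kr\ell+\frac14$. So the algorithm stops in Step 3. At that point $\Phi(W[K'])\le\Phi(W[K])+\frac32$ for every probe.

Each summand of $\Phi(W[\cdot])$ is non-decreasing in the subspaces. With $P=P_{K'_i}$, it follows that
$$\frac{\det(I+MPS_i(K')P)}{\det(I+MPS_i(K)P)}\le e^{3/2}<5 .$$
The upper matrix dominates the lower one. Their generalized eigenvalues are all at least $1$ and have product below $5$, so each is below $5$. ∎

The central step extends (7) from the few directions that were tested to entire windows.

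**Lemma 4.7.** *There is a moderate $\Gamma$ such that, for every $\mathcal P$-probe $F$ of the last round, every mode $i$ and every unit $u\in F_i$,*
$$u^\top S_i(F)u\le\Gamma\sqrt{V/d_i}\,\Big(u^\top S_i(K)u+\sqrt{d_i}/M\Big).$$

*Proof.* Let $X'$ be $W[F]$ projected onto $F'_l$ in every mode $l\ne j$. The guarantee for Power gives $\|W[F]-X'\|^2\le k\sqrt V/M$. So
$$u^\top S_i(F)u\le2|X'^\top_{(i)}u|^2+2k\sqrt V/M,$$
and it suffices to bound $|X'^\top_{(i)}u|^2$. Let $A$ be $P_{F_j}W_{(j)}$ restricted to $\bigotimes_{l\ne j}K'_l$, and let $\Pi=P_{F'_j}$.

*Case $i=j$.* Here $|X'^\top_{(j)}u|\le|A^\top u|$. Lemma 4.5(iii) with $\tau=\sqrt{d_j}$ gives
$$|Ax|^2\le9\sqrt{d_j}\,\big(|\Pi Ax|^2+|x|^2/M\big).$$
So $\langle u,Ax\rangle$ is a linear functional of $(\Pi Ax,x/\sqrt M)$ with norm at most $3d_j^{1/4}$. Representing this functional by a vector yields
$$A^\top u=A^\top g+h,\qquad g\in F'_j,\qquad|g|^2+M|h|^2\le9\sqrt{d_j}.$$
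Projecting this identity onto $\bigotimes_{l\ne j}K_l$ gives $g^\top S_j(K)g\le2u^\top S_j(K)u+2|h|^2$. Also $|A^\top g|^2=g^\top S_j(K')g$. By (7),
$$|A^\top u|^2\le10\big(g^\top S_j(K)g+|g|^2/M\big)+2|h|^2\le20\,u^\top S_j(K)u+198\sqrt{d_j}/M .$$

*Case $i\ne j$.* Let $u'=P_{F'_i}u$. We claim that
$$u'^\top S_i(K)u'\le2u^\top S_i(K)u+2d_i/M. \tag{8}$$
If $F_i$ is a line or a small block, then $u'=u$. Otherwise $F_i=H_B$, and $u-u'$ is orthogonal to $G_B$. Write $A_B+Z_B$ for the matrix in Step 1. Then $A_B^\top(u-u')=-Z_B^\top(u-u')$, which has squared norm at most $d_i/M$. Since $A_BA_B^\top=P_BS_i(K)P_B$, this proves (8).

Now $|X'^\top_{(i)}u|^2=\sum_e|A(u'\otimes e)|^2$, where $e$ runs over an orthonormal basis of $\bigotimes_{l\ne i,j}F'_l$. This basis has moderate size $p$. Moreover $\sum_e|\Pi A(u'\otimes e)|^2\le u'^\top S_i(K')u'$. Apply Lemma 4.5(iii) with $\tau=\sqrt{d_j/d_i}$, followed by (7) and (8):
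$$|X'^\top_{(i)}u|^2\le9\tau\,u'^\top S_i(K')u'+\frac{4pd_j}{\tau M}\le90\tau\,u^\top S_i(K)u+(135+4p)\frac{\sqrt{d_id_j}}M .$$
Finally, $\tau\le\sqrt{V/d_i}$ and $d_id_j\le V$. ∎

**Lemma 4.8.** *There is a moderate $\Gamma'$ such that $\|W-W[K(\mathcal P)]\|^2\le6k\,\mathcal E_{\mathcal P}(M/\Gamma')$.*

*Proof.* For $B\in\mathcal P_i$, write $S_B=P_BS_i(K)P_B$ and $\Psi_B=\psi(MS_B/m_B)$. Define a block-diagonal tuple $Q$ by $Q_B=I$ on small blocks and
$$Q_B=\psi\big(2m_B^{-1/2}I+MS_B/m_B\big)$$
on large blocks. We will show that $Q$ satisfies the hypothesis of (3).

On a large block, $Q_B\preceq2m_B^{-1/2}I+\Psi_B$. By Lemma 4.5(i), as quadratic forms on $P_BU_i$,
$$Q_B\preceq3P_{G_B}+5m_B^{-1/2}P_B\preceq5\sum_{\text{windows }F\text{ of }B}\frac{P_F}{\sqrt{\dim F}} .$$
This also holds on small blocks, where $G_B=H_B$.

Since $W\in\bigotimes_l\bigoplus_{B\in\mathcal P_l}P_BU_l$, we may take tensor products of these inequalities. This gives
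$$S_i(Q)\preceq5^{k-1}\sum_{(F_l)_{l\ne i}}\frac{S_i(F)}{\sqrt{\prod_{l\ne i}d_l}},$$
where the sum runs over the moderately many choices of windows of blocks of $\mathcal P$. Apply Lemma 4.7 with $F_i=H_B$ to each term. For a moderate $\Gamma'$,
$$P_BS_i(Q)P_B\preceq\Gamma'\big(S_B+(\sqrt{m_B}/M)P_B\big).$$
Substituting in (2) with $N=M/\Gamma'$ gives $T_N(Q)\preceq Q$. By (3), $Q^N\preceq Q$. Hence, for each $i$,
$$\mathcal E_{\mathcal P}(N)\ge\operatorname{tr}\big((I-Q_i)W_{(i)}W_{(i)}^\top\big).$$

On a large block, Lemma 4.5(ii) gives $I-Q_B\succeq\frac13(I-\Psi_B)\succeq\frac16(I-P_{G_B})$. On a small block, $I-Q_B=I-P_{G_B}=0$. Thus $\|(I-P_{K(\mathcal P)_i})W_{(i)}\|^2\le6\mathcal E_{\mathcal P}(N)$. The sum of the left side over $i$ bounds $\|W-W[K(\mathcal P)]\|^2$. ∎

**Proof of Theorem 4.1.** *(a)* If $n\le\Lambda$, the zero output has error at most $1\le\Lambda/n$. Otherwise combine Lemma 4.8 with Lemma 4.9 below. A good run has squared error at most
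$$\varrho^2=6k\,\mathcal E_{\mathcal P}(M/\Gamma')+1/n+9L^k\eta^2 .$$
By Hoeffding's inequality, more than half of the runs are good with probability at least $1-1/n$. In that case the selected ball has radius at most $2\varrho$ and contains a good output, so its center is within $3\varrho$ of $W$. After projection onto the unit ball, the squared error never exceeds $4$. The risk is therefore at most $9\varrho^2+4/n$. This gives the stated bound when $C_3$ is large.

For the running time, use the disjointly supported bases. In them, each $Y[F]$ has at most $b$ nonzero coordinates. So one candidate costs a moderate multiple of $n+m$, and the number of candidates is at most a moderate multiple of $m^k$. If $\mathcal P$ is given, use only its blocks in Algorithm 1, and replace Algorithm 2 by $\mathrm{Core}(K(\mathcal P))$. The analysis is unchanged, and the number of candidates is moderate.

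*(b)* Let $N=\Lambda'n$. For $B\in\mathcal P_i$, equation (2) shows that $Q^N_i$ preserves $P_BU_i$. Choose an orthonormal eigenbasis $(u_s)$ of this space, with eigenvalues $q_s$, and write $m_s=m_B$. On small blocks $q_s=1$. On large blocks $q_s\ge\psi(m_s^{-1/2})\ge\frac12m_s^{-1/2}$. Expand
$$W=\sum_{\mathbf s}C_{\mathbf s}\,u_{s_1}\otimes\cdots\otimes u_{s_k},\qquad\text{so that}\qquad\mathcal E_{\mathcal P}(N)=\sum_{\mathbf s}C_{\mathbf s}^2\Big(1-\prod_lq_{s_l}\Big).$$
On a large block of mode $i$, the fixed point equation gives $q_s/(1-q_s)\ge(N/m_s)\,u_s^\top S_i(Q^N)u_s$. Keeping one term on the right,
$$NC_{\mathbf s}^2(1-q_{s_i})\prod_{l\ne i}q_{s_l}\le m_{s_i}q_{s_i}. \tag{9}$$

We now build a random member of the orbit, using the disjointly supported basis $(\phi_v)$ of each block. In a small block, send the $u_s$ to distinct basis elements, none of them free. In a large block, let $n_B=\lfloor m_B/(2r)\rfloor\ge m_B/(4r)$. Give each $s$ two sets $J_s,J'_s$ of $n_B$ basis elements, with all these sets disjoint. Declare $J'_s$ a class of free elements, and send
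$$u_s\longmapsto\sqrt{\frac{q_s}{n_B}}\sum_{v\in J_s}\phi_v+\sqrt{\frac{1-q_s}{n_B}}\sum_{v\in J'_s}\xi_v\phi_v .$$
The images are orthonormal, so the resulting tensor $W_\xi$ lies in the orbit. Also $\sum_{e\ne\emptyset}\omega_e=\mathcal E_{\mathcal P}(N)$.

Within a block $B$, the images have disjoint supports and height at most $\sqrt{4r/\rho_B}$. If each $s_l$ belongs to block $B_l$, then $|C_{\mathbf s}|\le\|W\|_\infty\prod_l\sqrt{\rho_{B_l}}$. At most $L^k$ terms are nonzero at any point, so
$$\|W_\xi\|_\infty\le L^k(4r)^{k/2}\|W\|_\infty\le\tfrac12 .$$

It remains to check (4). The quantity $\omega_e$ is a sum of at most $(rL)^k$ terms of the form
$$C_{\mathbf s}^2\prod_{u\in e}\frac{1-q_u}{n_{B(u)}}\prod_{l\text{ not a mode of }e}q_{s_l},$$
where $B(u)$ is the block of $u$. Apply (9) in the mode of any $v\in e$. This gives (4) with $\alpha=(4r^2L)^k/N$ and $R=rL$. The choice of $\Lambda'$ makes $\zeta=\frac13$. Lemma 4.2 bounds the risk averaged over $\xi$, and hence the risk at some $W_\xi$. ∎

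### 4.2 Fine-Graining Criterion

The criteria of [1] monitor the variance or entropy of gradients at the current resolution. With binary labels and one-hot features, the law of these gradients depends on $W$ only through its averages over the current cells. Those criteria therefore cannot distinguish $W$ from its coarsened version.

Algorithm 2 instead estimates $\|W[K(\mathcal R')]-W[K(\mathcal R)]\|$. This is the norm of the population gradient, at the current best fit, in the coordinates that a refinement would add. Choosing greedily by this statistic loses almost nothing against the best layout.

**Lemma 4.9.** *Let $\varepsilon=\|W-W[K(\mathcal P)]\|$. In a good run, the output of Algorithm 2 has squared error at most $\varepsilon^2+1/n+9L^k\eta^2$.*

*Proof.* If a block $B$ is partitioned into blocks $B'$, then $G_B\subseteq\bigoplus G_{B'}$. This holds because Step 1 uses the same matrix for all blocks of a mode, and sub-blocks of small blocks are small. So refinement enlarges the model spaces.

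Let $P$ and $P^\circ$ project onto $\bigotimes_iK(\mathcal R)_i$ and $\bigotimes_iK(\mathcal P)_i$. The maximal blocks of $\mathcal R_i\cup\mathcal P_i$ partition mode $i$. Within each of them one partition refines the other, so the two model spaces are nested there. Hence $P$ and $P^\circ$ commute.

The residual $X=(I-P)W$ therefore satisfies
$$\|(I-P^\circ)X\|=\|(I-P)(I-P^\circ)W\|\le\varepsilon .$$
With $\Delta=\|X\|^2-\varepsilon^2$, we get $\|P^\circ X\|^2\ge\Delta$. The range of $P^\circ$ is an orthogonal sum of at most $L^k$ spaces $G_{B_1}\otimes\cdots\otimes G_{B_k}$. Inserting $(B_1,\dots,B_k)$ places that space inside the model. So some candidate decreases $\|X\|^2$ by at least $\Delta/L^k$.

The criterion estimates the square root of each candidate's decrease to within $\eta$. The adopted candidate thus gains at least $\Delta/(2L^k)-4\eta^2$. After $2L^k\ell$ steps,
$$\Delta\le e^{-\ell}+8L^k\eta^2 .$$
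The error of the last core estimate is orthogonal to the residual and adds at most $\eta^2$. ∎

## 5 Benchmark Models

We evaluate the error curve on two rank-one models. Let $k\ge3$, all $m_i=m$, and $W=\lambda u_1\otimes\cdots\otimes u_k$, with unit factors that are uniformly bounded. Take $\lambda=(\log m)^{-2k}$ and $L=O(\log m)$. Both parts of Theorem 4.1 then apply for large $m$.

Suppose the block energies $a_B=|P_Bu_i|^2$ are the same in every mode. With $\nu=N\lambda^2$ and $t=\langle u_i,Q_iu_i\rangle$, recursion (2) becomes
$$t\longmapsto g(t)=\sum_Ba_B\,\psi\Big(\frac1{\sqrt{m_B}}+\frac{\nu a_Bt^{k-1}}{m_B}\Big),$$
where $\psi$ is replaced by $1$ when $m_B=1$. If $t_*$ is the least fixed point, then $\mathcal E_{\mathcal P}(N)=\lambda^2(1-t_*^k)$. Below we write $\mu=\nu t^{k-1}/m$.

### 5.1 Power-law Factors

Use the global layout, and let $a_B\asymp(m_B/m)^\gamma$ for a fixed $\gamma\in(0,1]$. White noise has $\gamma=1$, and smaller $\gamma$ means longer-range spatial correlation. Bounded factors with this profile arise, for example, from wavelet coefficients of equal size and arbitrary signs within each level.

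**Corollary 5.1.** *Let*
$$\theta=\max\{1,\;k\min(\gamma,\tfrac12)\},$$
*and fix $\varepsilon\in(0,1)$. With $n=m^{\theta+\varepsilon}$, L-MRTL on the global layout has risk $o(\lambda^2)$ and takes $n\operatorname{polylog}m$ operations. With $n=m^{\theta-\varepsilon}$, every estimator of degree $m^{o(1)}$ has risk at least $(\frac12-o(1))\lambda^2$ somewhere on the orbit.*

*Proof.* Let $\beta=\min(\gamma,\frac12)$ and $x=m_B/m$. The term of $g$ for block $B$ is within a constant factor of
$$x^\gamma m_B^{-1/2}+\min(x^\gamma,\mu x^{2\gamma-1}).$$
Maximizing over dyadic $x\in[1/m,1/2]$ gives $c\,h\le g\le Ch\log m$, where
$$h(t)=\min\Big\{1,\;m^{-\beta}+t\big(\nu/\nu_t\big)^{\beta/(1-\beta)}\Big\},\qquad\nu_t=m\,t^{1/\beta-k}.$$
Here $t(\nu/\nu_t)^{\beta/(1-\beta)}=\mu^{\beta/(1-\beta)}$. The maximum of $\nu_t$ on $[m^{-\beta},1]$ is $m^\theta$.

Suppose $\nu\ge m^{\theta+\varepsilon/2}$. Since $t_*\ge cm^{-\beta}$, we have $\nu/\nu_{t_*}\to\infty$. The inequality $t_*\ge c\,h(t_*)$ then forces $t_*\ge c$. So every argument of $\psi$ tends to infinity uniformly, and $t_*\to1$.

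Suppose $\nu\le m^{\theta-\varepsilon/2}$. Take $t=m^{-\beta+\delta}$ if $k\beta\ge1$, and $t=m^{-\delta}$ otherwise. For small fixed $\delta>0$ and large $m$, we have $g(t)\le t$. Hence $t_*\le t\to0$.

Theorem 4.1 now gives both claims. ∎

For $\gamma\le1/k$, the cost in samples and time is nearly the number of parameters, although the coarsest level holds only about an $m^{-\gamma}$ fraction of each factor. By Lemma 4.3, geometry-blind low-degree estimators need $m^{k/2-o(1)}$ samples on the same tensor. For $\gamma\ge\frac12$, the hierarchy gives no polynomial gain over the orbit.

### 5.2 Hot Spots

Let $m$ be a power of $8$ and $\rho=m^{-1/3}$. Take
$$u_i=\sqrt\rho\,\phi_i+\sqrt{1-\rho}\,v_i .$$
Here $v_i$ is a $\pm1$ pattern at the finest level, and $\phi_i$ is a Haar wavelet on an unknown cell of measure $\rho$.

**Corollary 5.2.** *Fix $\varepsilon>0$. The global layout has $\mathcal E(N)=(1-o(1))\lambda^2$ for $N\le m^{k/2-\varepsilon}$. With local fine-graining, L-MRTL has risk $o(\lambda^2)$ from $n=m^{(k+1)/3+\varepsilon}$ samples.*

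*Proof.* In the global layout, $\phi_i$ lies in a block of size $1/\rho$, and so $g(t)=O(m^{-1/2}+\mu)$. For $\nu\le m^{k/2-\varepsilon}$ and small $\delta>0$, the value $t=m^{-1/2+\delta}$ satisfies $g(t)\le t$. This proves the first claim.

Isolating $\phi_i$ as a block of size one takes $O(\log m)$ further blocks. For that layout, $g(t)\ge\rho+c\min(1,\mu)$. Suppose
$$\nu\ge m^{(k+1)/3+\varepsilon/2}=m^{1+\varepsilon/2}\rho^{2-k}.$$
Then $t_*\ge\rho$ gives $\mu\ge m^{\varepsilon/2}t_*$ at the fixed point. This forces $t_*\ge c$, and then $t_*\to1$. Apply Theorem 4.1(a). ∎

So one cell per mode, holding a vanishing share of the signal, can make the whole tensor polynomially easier to learn.

## 6 Discussion

The lower bound covers low-degree estimators. It is not a proof against all polynomial-time algorithms, and the low-degree heuristic has known exceptions [24]. L-MRTL makes data-dependent selections, so it is not itself a low-degree estimator.

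We have not optimized the powers of $r$, $L$ and the logarithms. The search for an unknown layout costs a factor $m^k$, and it is open whether it can be done in nearly linear time. It is also open what replaces recursion (2) when positions in different modes are strongly dependent, as they are in tracking data.
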